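\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\def\RR{\mathbb R}
\def\UU{\mathbb U}
\def\HH{\mathcal H}
\def\YY{\mathcal Y}
\def\KK{\mathcal K}
\def\St{\mathcal S}
\def\eps{\varepsilon}
\def\wto{\rightharpoonup}
\def\dd{\,\mathrm d}
\def\fo{\mathring f}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}

\begin{center}
{\LARGE Optimal control of a Vlasov--Poisson plasma\\[1mm] by rough magnetic fields}\\[3mm]
{\large Bounded velocities, unconstrained minimizers and a threshold for uniqueness}
\end{center}
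\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the three dimensional repulsive Vlasov--Poisson system with an external magnetic field $B$ as control, for nonnegative, bounded and compactly supported initial data. Knopf obtained optimal controls under a prescribed bound for $B$ in $L^2(0,T;W^{2,\beta}\cap H^1)$, $\beta>3$. We show that neither derivatives nor boundedness of $B$ are needed to keep the particle velocities bounded. If $B\in L^q(0,T;L^s)$ with $s>27/13$ and $3/q+30/s<16$, there are bounded, energy conserving weak solutions with compact support, and the radius of the support is at most polynomial in the norm of $B$. As a consequence, the tracking problem has an optimal field-state pair without any constraint on the field, if the cost penalizes either $D_xB$ in $L^2$ or only $B$ in $L^2(0,T;L^s)$, $27/13<s<\infty$. We also find the Sobolev exponent at which the field ceases to determine the state in this class of data. The state is unique for fields in $L^1(0,T;W^{2,\beta})$ with $\beta\ge3$. In contrast, there are a continuous datum and a field lying in $L^\infty(0,T;W^{2,\beta})$ for all $\beta<3$ which admit two states.

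\medskip
\textit{Keywords}: Vlasov--Poisson equation, optimal control, unbounded magnetic fields, compensated integrability, non-uniqueness.
\end{abstract}

\section{Introduction}

A collisionless plasma of one species in an external magnetic field $B=B(t,x)$ is governed by the Vlasov--Poisson system
\begin{equation}\label{VP}
\begin{cases}
\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\fo,\\[1mm]
E_f=\Gamma*\rho_f,\qquad \Gamma(x)=x/|x|^3,\\[1mm]
\rho_f(t,x)=\int f(t,x,v)\dd v.
\end{cases}
\end{equation}
The unknown $f(t,x,v)\ge0$ is the density of particles with position $x\in\RR^3$ and velocity $v\in\RR^3$ at time $t\in[0,T]$. Their charge density is $\rho_f$ and their electric field is $E_f$. For $B=0$, global classical solutions were found by K.~Pfaffelmoser \cite{pfaffelmoser} and by P.-L.~Lions and B.~Perthame \cite{lions-perthame}; see also J.~Schaeffer \cite{schaeffer}. The main difficulty is to control large velocities.

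P.~Knopf \cite{knopf,knopf2} used $B$ as a control. For $\fo\in C^2_c(\RR^6)$ and fields in a closed ball $\mathbb B_K$ of $L^2(0,T;W^{2,\beta})\cap L^2(0,T;H^1)$, $\beta>3$, he constructed a unique compactly supported solution $f_B$. He then proved \cite[Thm.~16]{knopf} that
\begin{equation}\label{J0}
\tfrac12\|f_B(T)-f_d\|_{L^2}^2+\tfrac\lambda2\|D_xB\|_{L^2}^2
\end{equation}
attains its minimum on $\mathbb B_K$, where $f_d$ is a given target. The constraint $B\in\mathbb B_K$ is there for the sake of the state equation: the cost \eqref{J0} controls $B$ in $L^2(0,T;L^6)$, whereas the velocity bound uses $\|B(t)\|_\infty$.

Later results for general fields also assume that $B(t)$ is bounded. A.~Rege \cite{rege} propagated velocity moments for spatially uniform fields. I.~Ben-Porat, A.~Gagnebin, M.~Iacobelli and J.~Junn\'e \cite{bgij} treated nonuniform fields in the plane and, for small data and screened interaction, in space. Z.~Wang \cite{wang} observed that the compensated integrability of D.~Serre \cite{serre} bounds $\rho_f$ in $L^2$ of space-time, and E.~Katriadakis \cite{katriadakis} applied this tool to subsets of the support. The result closest to ours is due to J.~Wu \cite{wu}. He used radial velocity weights in Serre's inequality to bound moments and velocities for a class of forces which, in the magnetic case, corresponds to $B\in L^1(0,T;L^\infty)$.

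For nonnegative, bounded and compactly supported data we prove the following.
\begin{itemize}
\item Every $B\in L^q(0,T;L^s)$ with $s>27/13$ and $3/q+30/s<16$ admits a bounded, compactly supported weak solution. All such solutions obey a support bound that is polynomial in the norm of $B$ (Theorems \ref{SUPP} and \ref{EX}). The condition reads $s>27/13\approx2.08$ for $q=2$, and $s>30/13$ for $q=1$.
\item For $q=2$ and $s<\infty$, the states depend compactly on the field, with respect to weak convergence (Proposition \ref{COMP}).
\item In the scale $W^{2,\beta}$, the field determines the state for all such data if and only if $\beta\ge3$ (Theorem \ref{UNI}). The new part is the counterexample for $\beta<3$. Its datum is continuous; we do not decide the case $\beta<3$ for $C^2_c$ data.
\end{itemize}
Because of the last item, the control problem has to be posed for pairs $(B,f)$, as J.~Weber \cite{weber} did for weak solutions of the Vlasov--Maxwell system. We show in Theorem \ref{OPT} that, for $\lambda>0$,
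\[
\tfrac12\|f(T)-f_d\|_{L^2}^2+\tfrac\lambda2\|D_xB\|_{L^2}^2
\]
attains its minimum among all fields and their compactly supported states, with no constraint on $B$. The same holds if $\|D_xB\|_{L^2}$ is replaced by $\|B\|_{L^2(0,T;L^s)}$, $27/13<s<\infty$. Closed convex constraints may be added, so Knopf's theorem on optimal controls is a special case.

Our velocity bound builds on the method of Wang and Wu. Since the energy bounds the current in $L^{5/4}$, H\"older's inequality would extend that method to $s\ge5$. Below this value the conserved quantities no longer control the total Lorentz force. We therefore apply Serre's inequality to each dyadic velocity shell separately. The small mass of a shell allows us to absorb the Lorentz force. The resulting density bound limits the flux of particles into the shell, so its mass is smaller than was assumed, and the argument can be repeated.

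\section{Notation and preliminaries}

We write $z=(x,v)$ and $\|\cdot\|_p$ for the $L^p$-norm. The norm of the mixed Lebesgue space $L^q(0,T;L^s(\RR^3;\RR^3))$ is $\|\cdot\|_{q,s}$. Convergence of fields in $L^p_{loc}$ refers to the bounded subsets of $[0,T]\times\RR^3$. We use the modulus of continuity
\begin{equation}\label{OMEGA}
\omega(r):=\inf_{\ell\ge1}\big(\ell r+e^{-\ell}\big),
\end{equation}
which equals $r(1-\ln r)$ for $r\le1/e$. The first lemma collects standard bounds for the Coulomb field. The comparison in (c) is the one used by E.~Miot \cite{miot}.

\begin{lem}\label{COUL}
Let $\rho\ge0$ with $\|\rho\|_1+\|\rho\|_\infty\le M$ and let $E=\Gamma*\rho$. With universal constants $C$ we have:
\begin{itemize}
\item[\rm(a)] $\|E\|_2\le C\|\rho\|_{6/5}$, \ $\|E\|_6+\|DE\|_2\le C\|\rho\|_2$ \ and \ $\|E\|_\infty\le C\|\rho\|_2^{2/3}\|\rho\|_\infty^{1/3}$.
\item[\rm(b)] $\int|\Gamma(x-y)-\Gamma(x'-y)|\rho(y)\dd y\le CM\omega(|x-x'|)$.
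\item[\rm(c)] Let $\tilde\rho,\tilde E$ be a second such pair. If $\rho,\tilde\rho$ are the images of a measure $\mu$ under maps $X,\tilde X$, then
\begin{gather*}
\|\tilde E(\tilde X)-E(X)\|_{L^1(\mu)}\le CM\int\omega(|\tilde X-X|)\dd\mu,\\
\|\tilde E-E\|_\infty\le CM^{3/4}\|\tilde X-X\|_{L^1(\mu)}^{1/4}.
\end{gather*}
\end{itemize}
\end{lem}

\begin{proof}
\textit{Item} (a): The first two bounds follow from the Hardy--Littlewood--Sobolev inequality and Plancherel's theorem. For the third, optimize $|E|\le C(r\|\rho\|_\infty+r^{-1/2}\|\rho\|_2)$ in $r$.

\textit{Item} (b): Put $r=|x-x'|$. The set $|x-y|\le2r$ contributes at most $CMr$. Elsewhere the difference of the kernels is at most $Cr|x-y|^{-3}$.

\textit{Item} (c): At a point $z$, the difference $\tilde E(\tilde X)-E(X)$ equals
\begin{equation}\label{SPLIT}
\tilde E(\tilde X(z))-\tilde E(X(z))+\int\Big[\Gamma\big(X(z)-\tilde X(z')\big)-\Gamma\big(X(z)-X(z')\big)\Big]\dd\mu(z').
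\end{equation}
Apply (b) to both parts, integrating the second one in $z$ first. For the last bound replace $\Gamma$ by $x/\max\{|x|,r\}^3$. This gives $\|\tilde E-E\|_\infty\le CMr+Cr^{-3}\|\tilde X-X\|_{L^1(\mu)}$, and we optimize in $r$.
\end{proof}

Next comes the kinetic form of Serre's inequality; compare \cite[Thm.~3.1]{serre}, \cite{wang} and \cite[Lem.~2.7]{wu}. It matters below that $a$ and $b$ enter separately.

\begin{lem}\label{CI}
Let $0\le g\le M$ have compact support in $\RR\times\RR^6$ and put $A(t,x)=\int(1,v)\otimes(1,v)\,g\dd v$. Suppose that the row-wise space-time divergence $\Div A$ is a measure. If its first component has total variation at most $a$ and the other three have total variation at most $b$, then
\[
\|\rho_g\|_{L^2(\RR^4)}^2\le CM^{2/3}a^{1/3}b .
\]
\end{lem}

\begin{proof}
By \cite[Thm.~2.3]{serre}, bounded, compactly supported, symmetric, positive semidefinite tensors on $\RR^4$ satisfy $\int(\det A)^{1/3}\le C\|\Div A\|^{4/3}$, the norm being the total variation. Apply this to $\Lambda A(t/r,x)\Lambda$, where $\Lambda=\mathrm{diag}(r,1,1,1)$. We get $r^{5/3}\int(\det A)^{1/3}\le C(r^2a+rb)^{4/3}$. We may assume $a,b>0$, and $r=b/a$ gives $\int(\det A)^{1/3}\le Ca^{1/3}b$.

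Where $\rho_g>0$, let $\bar v$ and $\Sigma$ be the mean and the covariance of $g\dd v/\rho_g$. Then $\det A=\rho_g^4\det\Sigma$. At least half of the mass lies in the ellipsoid $(v-\bar v)\cdot\Sigma^{-1}(v-\bar v)\le6$, so $\rho_g\le CM(\det\Sigma)^{1/2}$. Hence $\rho_g^6\le CM^2\det A$.
\end{proof}

We also quote three facts on linear transport. Item (a) is the renormalization theorem of \cite{dl-ode}, and (c) is the averaging lemma of \cite{dl-vm}. Item (b) combines Osgood's theorem with the superposition principle \cite[Thm.~8.2.1]{ags}.

\begin{lem}\label{LIN}
Let $F,G$ be vector fields on $[0,T]\times\RR^3$. Consider nonnegative, bounded, compactly supported solutions of
\[
\partial_tf+v\cdot\partial_xf+\dive_v\big((F+v\times G)f\big)=0
\]
that are weakly continuous in time.
\begin{itemize}
\item[\rm(a)] If $F,G\in L^1(0,T;W^{1,1}_{loc})$, then $f\in C([0,T];L^p)$ for $p<\infty$, and $\|f(t)\|_p$ is constant for $1\le p\le\infty$.
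\item[\rm(b)] Let $F(t),G(t)$ be bounded by $c(t)$ and have modulus of continuity $c(t)\omega$, where $c\in L^1(0,T)$. Then $\dot x=v$, $\dot v=F+v\times G$ is uniquely solvable. Its flow $Z=(X,V)$ consists of measure preserving homeomorphisms, and the solutions $f$ are precisely the functions that are transported by $Z$.
\item[\rm(c)] Let $(f_k)$, $(g_k)$ be bounded in $L^2(]0,T[\times\RR^6)$ with $\partial_tf_k+v\cdot\partial_xf_k=\dive_vg_k$. For $\varphi\in C_c^\infty(\RR^3)$, the averages $\int f_k\varphi\dd v$ are relatively compact in $L^2$ on compact subsets of $]0,T[\times\RR^3$.
\end{itemize}
\end{lem}

From now on $T>0$ is fixed. The datum is measurable with $0\le\fo\le M$, and it vanishes for $|z|>R_0$, where $R_0\ge1$.

\section{Admissible fields and their states}

\subsection{The class of admissible fields}

\begin{defn}
A field $B$ is called \textbf{admissible} if $\|B\|_{q,s}<\infty$ for some exponents $q,s\in[1,\infty]$ with
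\begin{equation}\label{ADM}
s>\frac{27}{13}\qquad\text{and}\qquad\frac3q+\frac{30}s<16 .
\end{equation}
\end{defn}

For $q\ge2$ the second condition follows from the first. Let $\dot H^1$ be the space of fields in $L^6(\RR^3)$ with gradient in $L^2$. The Hilbert space that belongs to the cost \eqref{J0} is
\[
\HH:=L^2(0,T;\dot H^1),\qquad\|B\|_\HH:=\|D_xB\|_{L^2(]0,T[\times\RR^3)} .
\]
Its elements are admissible, since $\|B\|_{2,6}\le C\|B\|_\HH$.

\begin{defn}\label{STATE}
A \textbf{state} of the admissible field $B$ is a weakly continuous map $f\colon[0,T]\to L^2(\RR^6)$ such that
\begin{itemize}
\item[\rm(i)] $0\le f\le\|\fo\|_\infty$ and $f(0)=\fo$,
\item[\rm(ii)] $f$ vanishes outside some bounded subset of $[0,T]\times\RR^6$,
\item[\rm(iii)] $\partial_tf+v\cdot\partial_xf+\dive_v\big((E_f+v\times B)f\big)=0$ in the sense of distributions.
\end{itemize}
The set of all states is $\St(B)$. We call the set-valued map $\St$ the \textbf{field-state operator}.
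\end{defn}

No size is prescribed in (ii). The strong solutions of \cite{knopf} are states in this sense.

\begin{lem}\label{EN}
Every state conserves the mass and the energy $\frac12\int|v|^2f\dd z+\frac1{8\pi}\|E_f\|_2^2$.
\end{lem}

\begin{proof}
By (ii) we may test with $1$ and $|v|^2/2$. Thus the mass is constant, and the kinetic energy has the derivative $\int E_f\cdot j\dd x$, where $j=\int vf\dd v\in L^\infty(0,T;L^2)$. The continuity equation gives $\partial_tE_f=-4\pi\Pi j$, with $\Pi$ the orthogonal projection onto gradients. So the field energy has the derivative $-\int E_f\cdot j\dd x$.
\end{proof}

\subsection{Density estimates on velocity shells}

In this subsection and the next, $f$ is a state of a field with $\|B\|_{q,s}\le K$, and \eqref{ADM} holds. Constants $C$ depend only on $T,M,R_0,q,s$ and $K$, and they grow at most polynomially in $K$. We put
\[
\sigma:=\frac1s,\qquad\theta:=\min\Big\{\sigma,\,1-\frac1q\Big\},\qquad\delta:=\frac{13+3\theta-30\sigma}{120}.
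\]
Condition \eqref{ADM} says exactly that $\delta>0$. Note also that $\delta<1/8$ and $0\le\theta\le\sigma<1/2$.

The letters $R,S$ run through $1,2,4,\dots$ Choose a smooth, nonnegative, radial partition of unity $(\chi_R)$ in $v$ with $|\nabla\chi_R|\le C/R$. We require $\chi_1$ to be supported in $|v|\le2$, and $\chi_R$ in $R/2\le|v|\le2R$ for $R\ge2$. Let $\rho_R:=\int\chi_Rf\dd v$ and $\rho_{1/2}:=0$, and define
\begin{gather*}
m_R:=\sup_t\|\rho_R(t)\|_1,\qquad y_R:=\|\rho_R\|_{L^2(]0,T[\times\RR^3)},\\
F_R:=\frac1R\int_0^T\!\!\int|E_f|\,(\rho_{R/2}+\rho_R+\rho_{2R})\dd x\dd t,\qquad a_R:=m_R+F_R .
\end{gather*}
These numbers are finite, and they vanish for large $R$ by Definition \ref{STATE}\,(ii). Moreover $\rho_R\le CR^3$.

\begin{lem}\label{SHELL}
For every $R$,
\begin{gather}
m_R\le CR^{-3}+CF_R,\label{S1}\\
y_R^2\le CR\,a_R^{4/3}+CR^{1+3(\sigma-\theta)}\,a_R^{4/3-\sigma-\theta}\,y_R^{2\theta},\label{S2}\\
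\int_0^T\!\!\int|E_f|\rho_R\dd x\dd t\le Cm_R^{2/3}y_R^{1/3}\sum_{S\le R}y_S+Cy_R\sum_{S>R}m_S^{2/3}y_S^{1/3}.\label{S3}
\end{gather}
\end{lem}

\begin{proof}
As $\chi_R$ is radial, $(v\times B)\cdot\nabla\chi_R=0$. With $j_R=\int v\chi_Rf\dd v$ we obtain
\begin{align*}
\partial_t\rho_R+\dive_xj_R&=\int(E_f\cdot\nabla\chi_R)f\dd v,\\
\partial_tj_R+\dive_x\int v\otimes v\,\chi_Rf\dd v&=\int\big[(E_f+v\times B)\chi_R+v\,(E_f\cdot\nabla\chi_R)\big]f\dd v .
\end{align*}
The first right-hand side has $L^1$-norm at most $CF_R$. Since $\rho_R(0)=0$ for $R>2R_0$, this proves \eqref{S1}.

Now apply Lemma \ref{CI} to $\chi_Rf$, extended by zero outside $[0,T]$. Counting the jumps at $t=0$ and $t=T$, we may take $a=Ca_R$ and $b=CR\big(a_R+\iint|B|\rho_R\big)$. Interpolation gives
\[
\|\rho_R(t)\|_{1/(1-\sigma)}\le\|\rho_R(t)\|_1^{1-\sigma-\theta}\,\|\rho_R(t)\|_2^{2\theta}\,\|\rho_R(t)\|_\infty^{\sigma-\theta}.
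\]
Because $1/q+\theta\le1$, H\"older's inequality yields
\[
\iint|B|\rho_R\le CR^{3(\sigma-\theta)}a_R^{1-\sigma-\theta}y_R^{2\theta},
\]
and \eqref{S2} follows.

Finally write $E_f=\sum_S\Gamma*\rho_S$. By Lemma \ref{COUL}\,(a), at each time,
\[
\int|E_f|\rho_R\dd x\le C\sum_{S\le R}\|\rho_S\|_2\|\rho_R\|_{6/5}+C\sum_{S>R}\|\rho_S\|_{6/5}\|\rho_R\|_2 .
\]
Use $\|\rho\|_{6/5}\le\|\rho\|_1^{2/3}\|\rho\|_2^{1/3}$ and H\"older's inequality in time with the exponents $2,6,3$. This gives \eqref{S3}.
\end{proof}

These three inequalities improve one another.

\begin{prop}\label{DEC}
For every $R$ we have $y_R^2\le CR^{-3\delta}$.
\end{prop}

\begin{proof}
\textit{Step 1 -- The exponents:} Let $k_*:=3-8\delta>2$ and
\[
\Phi(k):=1+3(\sigma-\theta)-k\big(\tfrac43-\sigma-\theta\big).
\]
The affine function $\frac12(1-\theta)(3-k)-\Phi(k)$ has the value $20\delta$ at $k=2$ and the positive slope $\frac56-\sigma-\frac\theta2$. Therefore
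\begin{equation}\label{PHI}
\Phi(k)\le\tfrac12(1-\theta)(3-k)-20\delta,\qquad k\ge2 .
\end{equation}

\step{Step 2 -- Gain of decay:} We claim that, for $2\le k\le k_*$,
\begin{equation}\label{GAIN}
m_R\le CR^{-k}\ \text{ for all }R\quad\Longrightarrow\quad a_R\le C'R^{-k-4\delta/3}\ \text{ for all }R,
\end{equation}
where $C'$ depends polynomially on $C$ and $K$. Put
\[
\gamma:=\frac{3-k}4-\delta\in\big[\delta,\tfrac14\big],\qquad Y:=\max\Big\{1,\ \sup_RR^{-\gamma}y_R\Big\}<\infty .
\]
Insert $y_S\le YS^\gamma$ and $m_S\le CS^{-k}$ into \eqref{S3}. Both geometric sums are dominated by their terms with $S$ close to $R$, so
\[
F_R\le CY^{4/3}R^{-1-2k/3+4\gamma/3}=CY^{4/3}R^{-k-4\delta/3}.
\]
As $k+4\delta/3<3$, it follows from \eqref{S1} that
\begin{equation}\label{AR}
a_R\le CY^{4/3}R^{-k-4\delta/3}.
\end{equation}
In particular $a_R\le CY^{4/3}R^{-k}$, which we use in \eqref{S2}. Since $\frac43(\frac43-\sigma-\theta)+2\theta\le\frac{16}9$, we get
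\[
y_R^2\le CY^{16/9}\big(R^{1-4k/3}+R^{\Phi(k)+2\theta\gamma}\big).
\]
By \eqref{PHI}, $\Phi(k)\le2(1-\theta)\gamma$. So both powers of $R$ are at most $R^{2\gamma}$, and $Y^2\le CY^{16/9}$. Hence $Y\le C$, and \eqref{AR} proves \eqref{GAIN}.

\step{Step 3 -- Iteration:} Lemma \ref{EN} gives $m_R\le CR^{-2}$. After a number of applications of \eqref{GAIN} that depends only on $\delta$, we arrive at $a_R\le CR^{-k_*}$. We have $\Phi(k_*)\le-16\delta$ by \eqref{PHI}, and $1-4k_*/3\le-3\delta$. Thus \eqref{S2} becomes
\[
y_R^2\le CR^{-3\delta}\big(1+y_R^{2\theta}\big).
\]
Since $\theta<1/2$, this gives first $y_R\le C$ and then the assertion.
\end{proof}

\subsection{A uniform bound on the support}

\begin{thm}\label{SUPP}
Let $q,s$ satisfy \eqref{ADM}. There are $d=d(q,s)$ and $C_0=C_0(T,M,R_0,q,s)$ such that, whenever $\|B\|_{q,s}\le K$, every $f\in\St(B)$ satisfies
\[
\supp f(t)\subset\big\{z\in\RR^6:|z|\le C_0(1+K)^d\big\},\qquad t\in[0,T].
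\]
\end{thm}

\begin{proof}
Let $P\ge1$ be the smallest number such that $f$ vanishes for $|v|>P$. Then $\rho_R=0$ for $R>2P$. Lemma \ref{COUL}\,(a) gives $\|\Gamma*\rho_R(t)\|_\infty\le CR\|\rho_R(t)\|_2^{2/3}$. Hence, by Proposition \ref{DEC},
\[
\int_0^T\|E_f(t)\|_\infty\dd t\le C\sum_{R\le2P}R\,y_R^{2/3}\le CP^{1-\delta}.
\]
Put $r(t)=R_0+\int_0^t\|E_f\|_\infty$. Let $\Theta$ be smooth and nondecreasing, and let it vanish exactly on $]-\infty,0]$. The magnetic term drops out for radial test functions, so
\[
\frac{\mathrm d}{\mathrm dt}\int\Theta\big(|v|-r(t)\big)f\dd z=\int\Theta'\big(|v|-r(t)\big)\Big(E_f\cdot\frac v{|v|}-\|E_f\|_\infty\Big)f\dd z\le0 .
\]
The integral on the left vanishes at $t=0$. Thus $f(t)=0$ for $|v|>r(t)$, and $P\le R_0+CP^{1-\delta}$. This means $P\le C$. The test function $\Theta(|x|-R_0-Pt)$ bounds the spatial support in the same way. Finitely many constants have been used, each of them polynomial in $K$.
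\end{proof}

\begin{com}
We do not claim that \eqref{ADM} is optimal. In particular, the case $q=s=2$ is not covered.
\end{com}

\subsection{Existence of states}

\begin{lem}\label{LIM}
Let $q,s$ satisfy \eqref{ADM} and let $\|B_k\|_{q,s},\|B\|_{q,s}\le K$. Assume that $B_k\to B$ either strongly in $L^1_{loc}$ or weakly in $L^2_{loc}$. Let $f_k$ be states of $B_k$ whose data $\fo_k$ are supported in a common ball, are bounded by $\|\fo\|_\infty$, and converge weakly in $L^2$ to $\fo$. Then there is $f\in\St(B)$ such that, along a subsequence, $f_k(t)\wto f(t)$ in $L^2$, uniformly in $t\in[0,T]$.
\end{lem}

\begin{proof}
By Theorem \ref{SUPP}, all $f_k(t)$ are supported in one ball $|z|\le r$. For $\varphi\in C_c^\infty(\RR^6)$,
\[
\Big|\frac{\mathrm d}{\mathrm dt}\int f_k\varphi\dd z\Big|\le C_\varphi\Big(1+\int_{|x|\le r}|B_k(t)|\dd x\Big).
\]
Under either assumption the right-hand sides are equi-integrable in time. The Arzel\`a--Ascoli theorem gives the stated convergence to some $f$ with the properties (i) and (ii). Since $\Gamma$ is locally integrable, $E_{f_k}\to E_f$ pointwise and boundedly. So the electric term passes to the limit.

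The magnetic term does so too if $B_k\to B$ in $L^1_{loc}$. In the other case it suffices to use test functions $\varphi_1(t,x)\varphi_2(v)$. For these the magnetic term is
\[
\iint\varphi_1\,B_k\cdot\Big(\int(\nabla\varphi_2\times v)f_k\dd v\Big)\dd x\dd t .
\]
The functions $(E_{f_k}+v\times B_k)f_k$ are bounded in $L^2$. By Lemma \ref{LIN}\,(c) the inner integral converges strongly in $L^2(\supp\varphi_1)$. This proves (iii).
\end{proof}

\begin{thm}\label{EX}
Every admissible field has at least one state.
\end{thm}

\begin{proof}
Cut-off and mollification give $B_k\in C_c^\infty(\RR^4;\RR^3)$ with $\|B_k\|_{q,s}\le\|B\|_{q,s}$ and $B_k\to B$ in $L^1_{loc}$. Let $\fo_k$ be mollifications of $\fo$. For such fields and data, \eqref{VP} has a compactly supported classical solution on $[0,T]$; see \cite[Thm.~7]{knopf} or \cite[Thm.~1.3]{wu}. Lemma \ref{LIM} applies to these solutions.
\end{proof}

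\section{Compactness of the field-state operator and uniqueness of states}

In the rest of the paper $\YY$ denotes one of the spaces
\begin{equation}\label{YDEF}
\HH\qquad\text{or}\qquad L^2(0,T;L^s),\quad\tfrac{27}{13}<s<\infty .
\end{equation}
They are uniformly convex, and weak convergence in $\YY$ implies weak convergence in $L^2_{loc}$.

\begin{prop}\label{COMP}
Let $B_k\wto B$ in $\YY$ and $f_k\in\St(B_k)$.
\begin{itemize}
\item[\rm(a)] There is $f\in\St(B)$ such that, along a subsequence, $f_k(t)\wto f(t)$ in $L^2$, uniformly in $t$.
\item[\rm(b)] If $\YY=\HH$, then all states conserve every $L^p$-norm, and this subsequence converges in $C([0,T];L^p)$ for $1\le p<\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Item (a) is contained in Lemma \ref{LIM}. In (b), conservation of the norms and continuity in time follow from Lemma \ref{COUL}\,(a) and Lemma \ref{LIN}\,(a). If $t_k\to t$, then $f_k(t_k)\wto f(t)$, and all these functions have the $L^2$-norm of $\fo$. Hence $f_k(t_k)\to f(t)$ in $L^2$. As $f$ is continuous, the convergence is uniform in time. The other exponents follow from the uniform bounds on values and supports.
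\end{proof}

We now ask when $\St$ is single-valued. Part (a) below follows from the known arguments of G.~Loeper \cite{loeper} and Miot \cite{miot}; for log-Lipschitz magnetic fields see also \cite{junne-rege}. Part (b) shows that its exponent cannot be lowered.

\begin{thm}\label{UNI}\leavevmode
\begin{itemize}
\item[\rm(a)] If $B\in L^1(0,T;W^{2,\beta})$ with $3\le\beta<\infty$, then $B$ has exactly one state.
\item[\rm(b)] There are a nonnegative $\fo\in C_c(\RR^6)$ and a compactly supported, divergence-free field $B$ with
\[
B\in L^\infty(0,T;W^{2,\beta})\quad\text{for all }1\le\beta<3
\]
such that $B$ has at least two states.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (a)]
For $\beta\ge3$, a function in $W^{2,\beta}(\RR^3)$ is bounded and has modulus of continuity $C\omega$, with constants controlled by its norm (see \cite{brezis-wainger} for $\beta=3$). So $B$ is admissible and has a state. By Lemma \ref{COUL}\,(b) and Lemma \ref{LIN}\,(b), any two states are transported by flows $Z,\tilde Z$. Their velocities are bounded on $\supp\fo$. Put $N(t)=\int|Z(t)-\tilde Z(t)|\,\fo\dd z$. Lemma \ref{COUL}\,(c) and \eqref{OMEGA} give
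\[
\int|\dot Z-\dot{\tilde Z}|\,\fo\dd z\le c(t)\big(\ell N(t)+e^{-\ell}\big)\qquad\text{for all }\ell\ge1,
\]
where $c(t)=C(1+\|B(t)\|_{W^{2,\beta}})$. Hence $N(t)\le\int_0^tc\,\omega(N)$, and $N=0$ by Osgood's lemma.
\end{proof}

The construction for (b) is longer and is carried out in the appendix. Its field belongs to $\HH$. Such fields are nevertheless exceptional.

\begin{cor}
For each datum, the fields with exactly one state form a dense $G_\delta$ subset of $\HH$.
\end{cor}

\begin{proof}
Consider the fields that have two states at distance at least $1/j$ in $C([0,T];L^2)$. This set is closed by Proposition \ref{COMP}. By Theorem \ref{UNI}\,(a) it does not meet the dense subspace $C_c^\infty$. Baire's theorem gives the claim.
\end{proof}

\section{The tracking problem without constraints on the field}

Let $f_d\in L^2(\RR^6)$ and $\lambda\ge0$. Let $\YY$ be as in \eqref{YDEF}, and let $\UU\subset\YY$ be nonempty, closed and convex. The main examples are the whole space and the subspace of divergence-free fields. We consider the problem
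\begin{equation}\label{OP}
\begin{aligned}
&\text{Minimize}\quad J(B,f)=\tfrac12\|f(T)-f_d\|_2^2+\tfrac\lambda2\|B\|_\YY^2\\
&\text{subject to}\quad B\in\UU,\quad f\in\St(B).
\end{aligned}
\end{equation}

\begin{thm}\label{OPT}
Let $\fo$ be nonnegative, bounded and compactly supported. Assume that $\lambda>0$ or that $\UU$ is bounded.
\begin{itemize}
\item[\rm(a)] Problem \eqref{OP} has a globally optimal pair $(\bar B,\bar f)$.
\item[\rm(b)] If $\lambda>0$ and $0\in\UU$, every optimal state is supported in $|z|\le C(1+\lambda^{-1/2})^d$. The constants $C$ and $d$ do not depend on $\lambda$ or $\UU$.
\item[\rm(c)] If $\lambda>0$, every minimizing sequence has a subsequence whose fields converge strongly in $\YY$ to the field of an optimal pair. If $\YY=\HH$, the states converge in $C([0,T];L^2)$ to the state of this pair.
\end{itemize}
\end{thm}

\begin{proof}
Feasible pairs exist by Theorem \ref{EX}. Let $(B_k,f_k)$ be a minimizing sequence. Then $(B_k)$ is bounded in $\YY$, and a subsequence converges weakly to some $\bar B\in\UU$. By Proposition \ref{COMP} we may assume that $f_k(T)\wto\bar f(T)$ for some $\bar f\in\St(\bar B)$. Both terms of $J$ are weakly lower semicontinuous, so $(\bar B,\bar f)$ is optimal. This is (a).

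Since $J(B_k,f_k)\to J(\bar B,\bar f)$, each of the two terms converges. For $\lambda>0$ we get $\|B_k\|_\YY\to\|\bar B\|_\YY$. Uniform convexity and Proposition \ref{COMP}\,(b) give (c).

For (b), comparison with $B=0$ shows that $\lambda^{1/2}\|\bar B\|_\YY\le\|\fo\|_2+\|f_d\|_2$ for every optimal pair. Now apply Theorem \ref{SUPP}.
\end{proof}

Knopf's ball $\mathbb B_K$ is a bounded, closed and convex subset of $\HH$. For $\fo\in C^2_c$ and $B\in\mathbb B_K$, Theorem \ref{UNI}\,(a) gives $\St(B)=\{f_B\}$. So the choice $\YY=\HH$, $\UU=\mathbb B_K$ returns \cite[Thm.~16]{knopf}. For general $\UU$ we do not assert that $\bar f$ is the only state of $\bar B$.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{UNI}\,(b)]
The plasma will consist of packets $n=n_0,n_0+1,\dots$ A displacement of packet $n+1$ creates a dipole field, which displaces packet $n$ slightly. The magnetic field then amplifies this new displacement. The scheme of packets that follow prescribed itineraries and excite each other through dipole fields appears in the work of F.~Huang, J.~Wu and H.~Xiong \cite{hwx} on the case $B=0$. There the amplification is driven by beams of unbounded velocity. Here it is magnetic, and velocities and densities remain bounded.

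The notation of this proof is independent of Section 3. Let $e_1,e_2,e_3$ be the unit vectors and
\[
\tau_n=3^{-n},\qquad\eps_n=e^{-n^2},\qquad L_n=10(n^3+1),\qquad\nu_n=L_n/\tau_n,\qquad p_n=e_1/n .
\]
We drop the index of $\tau,\eps,L,\nu$ when it is $n$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $T$. The integer $n_0$ is so large that $3\tau_{n_0}\le T$ and that the finitely many comparisons of growth rates made below hold for all $n\ge n_0$.

\step{Step 1 -- The amplifier:} Fix $0\le a\in C_c^\infty(]-1,1[)$ with $\int a=60$. For $\sigma\in\{-1,1\}^{n^3}$ put
\[
Y_\sigma(u)=\frac12\sum_{k=1}^{n^3}\sigma_k\int e^{-|u-10k-r|}a(r)\dd r .
\]
Then $Y_\sigma''=Y_\sigma-\sum_k\sigma_ka(u-10k)$ and $|Y_\sigma|,|Y_\sigma'|\le32$. Moreover,
\begin{equation}\label{SIGN}
\sigma_kY_\sigma(u)\ge30e^{-2}-61e^{-8}>4\qquad\text{if }|u-10k|\le1 .
\end{equation}
Fix a smooth $\varsigma$ with $\varsigma(r)=\operatorname{sign}r$ for $|r|\ge1$. Fix also $\zeta\in C_c^\infty(\RR^3)$ with $\zeta(y)=1$ for $|y|\le40$. Define
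\[
H_n(u,y)=\operatorname{curl}_y\Big(e_2\,\zeta(y)\int_0^{y_1}\Big[r-\varsigma(r)\sum_{k=1}^{n^3}a(u-10k)\Big]\dd r\Big).
\]
These fields and their $y$-derivatives are bounded uniformly in $n$. By \eqref{SIGN},
\begin{equation}\label{AFF}
H_n(u,y)=\big(y_1-Y_\sigma(u)+Y_\sigma''(u)\big)e_3\qquad\text{if }|y-Y_\sigma(u)e_1|\le3 .
\end{equation}

Let $\KK$ be the set of fields $E$ on $[0,T]\times\RR^3$ with
\[
|E|\le1,\qquad|E(t,x)-E(t',x')|\le|t-t'|^{1/4}+\omega(|x-x'|).
\]
It is convex, and it is compact for locally uniform convergence. Given $E\in\KK$, let $x_n$ solve $\ddot x_n=E(t,x_n)$ with $x_n(2\tau)=p_n$ and $\dot x_n(2\tau)=e_2$. With the fast time $u=\nu(t-2\tau)\in[0,L]$ we set
\[
B_n(t,x)=\eps\nu^2H_n\Big(u,\frac{x-x_n(t)}\eps\Big)\qquad\text{for }2\tau\le t\le3\tau,
\]
and $B_n=0$ at all other times. Then $\|B_n(t)\|_{W^{2,\beta}}\le C\nu^2\eps^{3/\beta-1}$, which tends to zero as $n\to\infty$ if $\beta<3$. The time intervals are disjoint. So $B:=\sum_{n\ge n_0}B_n$ has the regularity stated in the theorem, is divergence-free and has compact support.

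\step{Step 2 -- Many particles follow the curves $Y_\sigma$:} Let $(X,V)$ be the characteristic of $(E,B_n)$ that has the value $z$ at time $2\tau$. Write $X=x_n+\eps y(u)$, and denote $u$-derivatives by primes. Then
\begin{equation}\label{YEQ}
y''=V\times H_n(u,y)+\frac{E(t,X)-E(t,x_n)}{\eps\nu^2},\qquad V=\dot x_n+\eps\nu y' .
\end{equation}
We call $|y-Y_\sigma e_1|+|y'-Y_\sigma'e_1|$ the deviation, and we write $d_\sigma(z)$ for its maximum over $[0,L]$. We claim that
\begin{equation}\label{VOL}
\big|\{z:d_\sigma(z)\le1\}\big|\ge c\,\eps^6\tau^5e^{-L}.
\end{equation}

As long as the deviation is at most $3$, we have $V=e_2+O(\tau)$, and the last term in the equation for $y''$ is $O(\tau)$. Put $w=y_1-Y_\sigma$ and $w_\pm=w\pm w'$. Since $e_2\times e_3=e_1$, \eqref{AFF} gives
\[
w_\pm'=\pm w_\pm+O(\tau),\qquad y_2''=O(\tau),\qquad y_3''=O(\tau).
\]
Fix the five initial values of $w,y_2,y_3,y_2',y_3'$ in $[-\tau,\tau]$, and let $w_+(0)$ vary in $[-\frac14,\frac14]$. While $|w_+|\le\frac14$, we have $|w_-|\le\frac14+C\tau$, and the deviation is at most $\frac14+C\tau L^2\le\frac12$. When $w_+$ first reaches $\pm\frac14$, it crosses this value outwards with nonzero speed. If that happened before $u=L$ for every $w_+(0)$, the sign of the crossing would be locally constant in $w_+(0)$. But this sign differs at the two endpoints. Hence some $w_+(0)$ gives a solution $y$ with $d_\sigma\le\frac12$.

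Now change $y_1'(0)$ by at most $ce^{-L}$, and call the new solution $y+\eta$. While $|\eta|+|\eta'|\le\frac12$, \eqref{AFF}, \eqref{YEQ} and \eqref{OMEGA} with $\ell=n^5$ give
\[
|\eta''-\eta_1e_1|\le C\tau\big(|\eta|+|\eta'|\big)+e^{-n^4}.
\]
The solution operator of $\eta''=\eta_1e_1$ over a time $u$ has norm at most $Ce^u$. Duhamel's formula and Gronwall's lemma yield
\[
|\eta|+|\eta'|\le Ce^{L+C\tau L}\big(ce^{-L}+e^{-n^4}\big)<\tfrac12
\]
if $c$ is small. Now \eqref{VOL} follows from Fubini's theorem, because $\mathrm dz=\eps^6\nu^3\dd y\dd y'$.

Define the continuous function
\[
g_n(z)=\tau\min\Big\{1,\ \big(2-\min_\sigma d_\sigma(z)\big)_+\Big\},\qquad m_n=\int g_n\dd z .
\]
By \eqref{SIGN}, the $2^{n^3}$ sets in \eqref{VOL} are disjoint. As $\ln2>0.6$, we conclude that
\begin{equation}\label{MASS}
e^{0.6n^3-L}\le m_n\le1 .
\end{equation}

\step{Step 3 -- The first state:} Packet $n$ is the function $f_n$ on $[0,T]\times\RR^6$ that equals $g_n$ at time $2\tau_n$ and is transported by the flow of $(E,B_n)$. Its particles have speed at most $2+T$, and $0\le f_n\le\tau_n$. Hence $f=\sum_{n\ge n_0}f_n$ is continuous and compactly supported, and $\|\rho_f(t)\|_1+\|\rho_f(t)\|_\infty\le C\tau_{n_0}$. Lemma \ref{COUL} shows that $E_f\in\KK$; for the modulus in time, apply (c) to the positions at two times.

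The map $E\mapsto E_f$ is continuous on $\KK$. Indeed, by unique solvability of the characteristic systems, $x_n$, $B_n$, the flows, $g_n$ and $f_n$ depend continuously on $E$ for each $n$. Dominated convergence then applies to $E_f$. By the Schauder--Tychonoff theorem there is a fixed point $E=E_f$, which we keep from now on.

For $t\le3\tau_n$, packet $j$ lies in the spatial ball $D_j^n$ with centre $p_j$ and radius $C(\tau_j+\tau_n)$. The support of $B_n(t)$ lies in $D_n^n$. For $j\ne n$ and $k=\min\{j,n\}$ we have $|p_j-p_n|\ge1/(k(k+1))$, so
\begin{equation}\label{SEP}
\operatorname{dist}(D_j^n,D_n^n)\ge\frac1{2n^2}\qquad(j\ne n).
\end{equation}
Thus $B_n$ acts on packet $n$ only. Two packets $j\ne n$ are disjoint at $t=0$. They stay disjoint in phase space, since both are transported by the flow of $(E,B_j+B_n)$. So $f$ is a state of $B$ for the datum $\fo:=f(0)$.

\step{Step 4 -- Perturbed solutions:} Put $\phi_n(t)=1+\nu_{n+1}(t-\tau)$ and
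\[
\kappa_n=2n^3(n+1)^3\int_\tau^{2\tau}\big(2\tau-t+\nu^{-1}\big)\phi_n(t)\dd t,\qquad G_n=\tfrac12m_ne^{L}\kappa_n .
\]
Then $cn^9\tau^2\le\kappa_n\le Cn^9\tau^2$, and \eqref{MASS} gives $e^{n^3/2}\le G_n\le e^{11n^3}$. Define $\bar\alpha_{n_0}=e^{-n_0^4}$ and $\bar\alpha_{n+1}=\bar\alpha_n/G_n$. By summation,
\begin{equation}\label{ALPHA}
e^{-3n^4}\le\bar\alpha_n\le e^{-n^4/16}.
\end{equation}

Let $N>n_0$. At time $3\tau_N$ translate packet $N$ in phase space by $\bar\alpha_Nm_N^{-1}(e_1,\nu_Ne_1)$. This vector is shorter than $\tau_N$, so the packets remain disjoint. Let $\tilde f^N$ be the state that starts from this configuration at time $3\tau_N$, with $B$ extended by zero for $t>T$. For $t>3\tau_N$ the field $B$ is bounded and Lipschitz in $x$, so $\tilde f^N$ is transported by a flow. Its values and its mass are $O(\tau_{n_0})$. A continuity argument therefore shows that its electric field satisfies $|\tilde E|\le1$ up to time $T$. Hence its speeds are at most $C$, and its packets also lie in the balls $D_j^n$, after enlarging $C$.

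We label the particles by their initial points $z$, with the measures $\mu=\fo\dd z$ and $\mu_n=f_n(0)\dd z$. Let $X(t,z)$ and $\tilde X(t,z)$ be the original and the perturbed positions. For $t<3\tau_N$ we set $\tilde X=X$ and $\tilde E=E$. Put
\[
\xi=\tilde X-X,\qquad\Delta=\tilde E(t,\tilde X)-E(t,X).
\]
Let $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_n^*$ be the $L^1$-norms for $\mu$, $\mu_n/m_n$ and $\mu-\mu_n$. Let $\Xi_n$ be the function of $z$ that equals $e_1/m_n$ on packet $n$ and zero elsewhere. Thus $\|\Xi_n\|=1$.

We shall find numbers $\alpha_N=\bar\alpha_N$ and $\alpha_n=G_n\alpha_{n+1}(1+O(n^{-2}))$ such that, for $n_0\le n\le N$,
\begin{equation}\label{IND}
\begin{aligned}
\|\xi-\alpha_n\Xi_n\|+\|\nu_n^{-1}\dot\xi-\alpha_n\Xi_n\|&\le n^{-2}\alpha_n&&\text{at }t=3\tau_n,\\
\|\xi\|&\le2\alpha_n&&\text{for }t\le3\tau_n .
\end{aligned}
\end{equation}
The relative errors $O(n^{-2})$ are summable, so $\frac12\le\alpha_n/\bar\alpha_n\le2$ at every stage. For $n=N$, \eqref{IND} holds by construction. Assume it for $n+1$ and write $\alpha=\alpha_{n+1}$. By \eqref{ALPHA},
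\[
e^{-n^5}\le\tau^2\alpha,\qquad\alpha\le e^{-n^4/16}.
\]
We always use \eqref{OMEGA} with $\ell=n^5$. In particular, Lemma \ref{COUL}\,(c) gives
\begin{equation}\label{DEL}
\|\Delta\|\le C\big(n^5\|\xi\|+\alpha\big).
\end{equation}

\step{Step 5 -- The signal from packet $n+1$:} We have $3\tau_{n+1}=\tau$, and $B=0$ on $]\tau,2\tau[$. There $\ddot\xi=\Delta$. Integrating \eqref{DEL} twice and using \eqref{IND}, we find for $\tau\le t\le2\tau$
\begin{equation}\label{DRIFT}
\|\xi\|+\tau\|\dot\xi\|\le Cn^3\alpha,\qquad\|\xi-\alpha\phi_n\Xi_{n+1}\|\le2n^{-2}\alpha\phi_n .
\end{equation}
The other packets change the electric field at $p_n$ by
\[
h(t)=\int\big[\Gamma(p_n-\tilde X)-\Gamma(p_n-X)\big]\dd(\mu-\mu_n).
\]
By \eqref{SEP}, $|D\Gamma|\le Cn^6$ and $|D^2\Gamma|\le Cn^8$ on the convex sets $D_n^n-D_j^n$, $j\ne n$. We use these bounds in \eqref{SPLIT} for $z$ in packet $n$ and $z'$ in the other packets. The remaining terms of \eqref{SPLIT} are estimated by Lemma \ref{COUL}\,(b). For $t\le3\tau$ this gives
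\begin{equation}\label{FAR}
|h|\le Cn^6\|\xi\|_n^*,\qquad\|\Delta-h\|_n\le C\big(n^5\|\xi\|_n+n^8\tau\|\xi\|_n^*+\tau^2\alpha\big).
\end{equation}
In particular $|h|\le Cn^6\alpha$ for $t\le\tau$. For $\tau\le t\le2\tau$, write the integrand of $h$ as $-\big(\int_0^1D\Gamma(p_n-X-r\xi)\dd r\big)\xi$. Replace the last factor by $\alpha\phi_n\Xi_{n+1}$, using \eqref{DRIFT}. Then replace the argument of $D\Gamma$ by $p_n-p_{n+1}$, which changes it by $O(\tau)$. Since $-D\Gamma(re_1)e_1=2r^{-3}e_1$ for $r>0$, we get
\[
h(t)=2n^3(n+1)^3\,\alpha\,\phi_n(t)\big(e_1+O(n^{-2})\big).
\]

Let $\bar\xi(t)=\int_0^t(t-t')h(t')\dd t'$ and $Q=\kappa_n\alpha$. At $t=2\tau$ the bounds on $h$ yield
\[
|\bar\xi|+\nu^{-1}|\dot{\bar\xi}|\le CQ,\qquad\hat Q:=\bar\xi_1+\nu^{-1}\dot{\bar\xi}_1=Q\big(1+O(n^{-2})\big).
\]
We define $\alpha_n:=\frac12m_ne^L\hat Q$, which equals $G_n\alpha(1+O(n^{-2}))$ as required.

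On packet $n$ we have $\ddot\xi=\Delta$ on $[0,2\tau]$, with zero initial values. Integrating \eqref{FAR} twice gives $\|\xi\|_n\le Cn^9\tau^2\alpha$ there. Inserting this into \eqref{FAR} gives $\|\ddot\xi-h\|_n\le\alpha$. Hence
\begin{equation}\label{START}
\|\xi-\bar\xi\|_n+\nu^{-1}\|\dot\xi-\dot{\bar\xi}\|_n\le C\tau^2\alpha\le Cn^{-9}Q\qquad\text{at }t=2\tau .
\end{equation}

\step{Step 6 -- Amplification:} We first show that \eqref{AFF} applies to the perturbed particles. The forces that $B_n$ exerts on the two copies of a particle differ by at most $C\nu^2(|\xi|+\nu^{-1}|\dot\xi|)$. With \eqref{DEL}, \eqref{DRIFT} and $\nu\tau=L$, Gronwall's lemma gives $\|\xi\|\le e^{Cn^3}\alpha$ up to time $3\tau$. By Lemma \ref{COUL}\,(c), $\|\tilde E-E\|_\infty\le e^{Cn^3}\alpha^{1/4}$ up to that time. Apply Gronwall's lemma again, now to a single particle of packet $n$ on $[0,3\tau]$. This gives
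\[
|\xi|+\nu^{-1}|\dot\xi|\le e^{Cn^3}\alpha^{1/4}\le\eps .
\]
The original particle has $d_\sigma\le2$ for some $\sigma$, so the perturbed one has deviation at most $3$. By \eqref{AFF}, $B_n(t,\tilde X)-B_n(t,X)=\nu^2\xi_1e_3$ for $2\tau\le t\le3\tau$. Recall that $V=e_2+O(\tau)$ and $|B_n|\le C\eps\nu^2$. In the fast time $u\in[0,L]$ we obtain
\begin{equation}\label{XI}
|\xi''-\xi_1e_1|\le C\tau\big(|\xi|+|\xi'|\big)+\nu^{-2}|\Delta|\qquad\text{on packet }n .
\end{equation}
On the other packets, $\xi''=\nu^{-2}\Delta$.

Define
\begin{align*}
U(u)&=\max_{0\le r\le u}e^{-r}\big(\|\xi(r)\|_n+\|\xi'(r)\|_n\big),\\
W(u)&=\max_{0\le r\le u}\big(\|\xi(r)\|_n^*+\|\xi'(r)\|_n^*\big).
\end{align*}
By \eqref{DEL}, $\|\xi''\|_n^*\le\tau^2(W+m_ne^uU+\alpha)$. Integrating twice and using \eqref{DRIFT}, we find
\begin{equation}\label{WW}
W(u)\le Cn^3\alpha+\tau m_ne^uU(u).
\end{equation}
Now \eqref{XI}, \eqref{FAR} and \eqref{WW} imply
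\[
\|\xi''-\xi_1e_1\|_n\le C\tau e^uU+C\tau^2(W+\alpha)\le C\tau e^uU+Cn^{-6}Q .
\]
Let $\hat\xi(u)\in\RR^3$ solve $\hat\xi''=\hat\xi_1e_1$ with initial values $\bar\xi(2\tau)$ and $\nu^{-1}\dot{\bar\xi}(2\tau)$. Duhamel's formula and \eqref{START} give
\[
\|\xi-\hat\xi\|_n+\|\xi'-\hat\xi'\|_n\le Ce^u\big(\tau LU(u)+n^{-6}Q\big).
\]
It follows that $U\le CQ$, so the right-hand side is at most $Cn^{-6}Qe^u$. Both $\hat\xi$ and $\hat\xi'$ differ from $\frac12\hat Qe^ue_1$ by at most $CLQ$. We multiply by $m_n$, add \eqref{WW} and use $\alpha\le2e^{-n^3/2}\alpha_n$. The result is
\[
\|\xi-\alpha_ne^{u-L}\Xi_n\|+\|\xi'-\alpha_ne^{u-L}\Xi_n\|\le Cn^{-6}\alpha_n,\qquad0\le u\le L .
\]
For $t\le2\tau$ we already know that $\|\xi\|\le Cn^3\alpha\le2\alpha_n$. This proves \eqref{IND} for $n$.

\step{Step 7 -- The second state:} At $t_*=3\tau_{n_0}$, \eqref{IND} gives
\begin{equation}\label{GAP}
\int x_1\big(\tilde f^N-f\big)(t_*)\dd z=\int\xi_1\dd\mu\ge\tfrac14\bar\alpha_{n_0}
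\end{equation}
for every $N>n_0$. The functions $\tilde f^N(\cdot+3\tau_N)$ are states of the fields $B(\cdot+3\tau_N)$. These fields are uniformly bounded and converge to $B$ in $L^1$. The data $\tilde f^N(3\tau_N)$ are supported in a common ball and are bounded by $\|\fo\|_\infty$. They converge to $\fo$, because they differ from $f(3\tau_N)$ by at most $\tau_N$. By Lemma \ref{LIM}, a subsequence converges weakly, uniformly in time, to some $\tilde f\in\St(B)$. Inequality \eqref{GAP} passes to the limit, so $\tilde f\ne f$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ags} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{bgij} I.~Ben-Porat, A.~Gagnebin, M.~Iacobelli, J.~Junn\'e, Propagation of velocity moments for the magnetized Vlasov--Poisson system with space-time dependent magnetic fields, arXiv:2510.22753.

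\bibitem{brezis-wainger} H.~Brezis, S.~Wainger, A note on limiting cases of Sobolev embeddings and convolution inequalities, Comm. Partial Differential Equations 5 (1980), 773--789.

\bibitem{dl-vm} R.~J.~DiPerna, P.-L.~Lions, Global weak solutions of Vlasov--Maxwell systems, Comm. Pure Appl. Math. 42 (1989), 729--757.

\bibitem{dl-ode} R.~J.~DiPerna, P.-L.~Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511--547.

\bibitem{hwx} F.~Huang, J.~Wu, H.~Xiong, Sharp nonuniqueness for the three-dimensional Vlasov--Poisson system, arXiv:2612.09784.

\bibitem{junne-rege} J.~Junn\'e, A.~Rege, Stability estimates in kinetic Wasserstein distances for the Vlasov--Poisson system with Yudovich density, arXiv:2503.07122.

\bibitem{katriadakis} E.~Katriadakis, Global well-posedness for the four-dimensional repulsive Vlasov--Poisson system and for Vlasov--Riesz equations, arXiv:2609.09512.

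\bibitem{knopf} P.~Knopf, Optimal control of a Vlasov--Poisson plasma by an external magnetic field -- The basics for variational calculus, arXiv:1708.02464.

\bibitem{knopf2} P.~Knopf, Optimal control of a Vlasov--Poisson plasma by an external magnetic field, Calc. Var. Partial Differential Equations 57 (2018), 134.

\bibitem{lions-perthame} P.-L.~Lions, B.~Perthame, Propagation of moments and regularity for the 3-dimensional Vlasov--Poisson system, Invent. Math. 105 (1991), 415--430.

\bibitem{loeper} G.~Loeper, Uniqueness of the solution to the Vlasov--Poisson system with bounded density, J. Math. Pures Appl. 86 (2006), 68--79.

\bibitem{miot} E.~Miot, A uniqueness criterion for unbounded solutions to the Vlasov--Poisson system, Comm. Math. Phys. 346 (2016), 469--482.

\bibitem{pfaffelmoser} K.~Pfaffelmoser, Global classical solutions of the Vlasov--Poisson system in three dimensions for general initial data, J. Differential Equations 95 (1992), 281--303.

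\bibitem{rege} A.~Rege, Propagation of velocity moments and uniqueness for the magnetized Vlasov--Poisson system, arXiv:2209.03264.

\bibitem{schaeffer} J.~Schaeffer, Global existence of smooth solutions to the Vlasov--Poisson system in three dimensions, Comm. Partial Differential Equations 16 (1991), 1313--1335.

\bibitem{serre} D.~Serre, Divergence-free positive symmetric tensors and fluid dynamics, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 35 (2018), 1209--1234; arXiv:1705.00331.

\bibitem{wang} Z.~Wang, A critical density estimate for the Vlasov--Poisson system: energy conservation and moment propagation, arXiv:2607.26840.

\bibitem{weber} J.~Weber, Optimal control of a hot plasma, arXiv:1907.06403.

\bibitem{wu} J.~Wu, Moment propagation for the Vlasov--Poisson system with gyroscopic forces, velocity diffusion, and specular reflection, arXiv:2610.21745.

\end{thebibliography}

\end{document}
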